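\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\MB}{\mathbf{MB}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\ch}{\mathtt{ch}}
\newcommand{\an}{\mathtt{an}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\bf Polynomial-Time Causal Structure Learning in Additive Models with Correlated Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider causal additive models on $p$ variables with unknown smooth functions and jointly Gaussian errors, which may be correlated through hidden confounding. Let $L$ bound the degrees of the graph (weighted by the derivatives of the functions), the fourth moments of the variables, and the absolute row sums of the error precision matrix. We give an algorithm, DAG-CURV, that uses $\mathrm{poly}(L,1/\delta)\log p$ samples and polynomial time. With high probability it reports no false ancestor, however weak the signals are. If every edge function has mean absolute curvature at least $\delta$, it finds all ancestral relations, and with independent errors it finds the entire graph. These guarantees need no faithfulness, Markov gap, tree structure, equal variances or incoherence. The parents of one unconfounded target are found in time linear in $p$, provided that they are also detectable in its Markov boundary. Without any curvature condition, the algorithm asymptotically returns exactly those ancestral relations that are identifiable. The polynomials have large degrees, and our contribution is theoretical.
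\end{abstract}

\section{Introduction}

Finding the causes of a response from observational data places three demands on a method. It should not require a parametric form for the mechanisms. Its running time and sample size should grow moderately with the size of the system. And when signals are weak, it should abstain rather than err.

Azadkia, Taeb and B\"uhlmann \cite{ATB} pursued these goals with DAG-FOCI. Their algorithm runs the greedy procedure FOCI \cite{AC} at the target and at each selected variable, and then combines the results through pairwise tests. Its analysis rests on a `$\delta$-Markov Gap', which requires the greedy search always to prefer a member of the Markov boundary. Exact recovery also requires a tree-like neighborhood and at least two parents. The authors asked whether restrictions on the functions and errors can replace the gap, whether the method can be made more powerful, and whether latent confounding can be allowed.

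This paper answers the three questions for causal additive models with Gaussian errors \cite{BPE}. We allow the errors to be correlated, which amounts to hidden Gaussian confounders acting linearly. This class is narrower than that of \cite{ATB}, but it is a standard non-parametric model for causal discovery. With independent errors and nonlinear functions, its graph has long been known to be identifiable \cite{PMJS}. Yet even in that case we know of no earlier algorithm for general graphs whose running time and sample size are both proved to be polynomial under regularity and nonlinearity conditions alone.

Our approach rests on an identity for the joint density $q$. For distinct nodes $v$ and $j$,
\begin{equation}\label{key}
\Cov\big(\partial_v^2\log q(X),\,X_j \mid X_v\big)=
\begin{cases}
0 & \text{if $j$ is not a descendant of $v$},\\
f_{vj}''(X_v) & \text{if $v\to j$ is the only directed path from $v$ to $j$},
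\end{cases}
\end{equation}
where $f_{vj}$ is the function on the edge $v\to j$. This holds whatever the covariance of the errors. The first line makes a nonzero covariance a certificate of causation. The second line shows that, on the edges which generate the ancestral relation, no other path can cancel the certificate.

Our algorithm, DAG-CURV, keeps the two-stage layout of DAG-FOCI. The first stage estimates $\partial_v\log q$ by a greedy search. The second stage evaluates a version of \eqref{key} on pairs of variables. Two facts remove the need for a Markov gap. The greedy search minimizes a convex loss, so selecting a wrong variable does no lasting harm. And integration by parts turns a bound on the overall error into a bound for each variable, so no condition on the correlations among the variables is required.

Section~\ref{sec:alg} describes DAG-CURV, and Section~\ref{sec:theory} states its guarantees. Section~\ref{sec:limits} shows why two of our restrictions are needed, and Section~\ref{sec:disc} lists open problems. The proofs are in Appendix~\ref{app:proofs}.

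\subsection{Related Work}

B\"uhlmann, Peters and Ernest \cite{BPE} prove high-dimensional consistency of a likelihood maximizer over orderings, after a screening step that relies on compatibility conditions. The greedy search used to compute it has no guarantee, as noted in \cite{Aragam}. Polynomial-time methods with statistical guarantees exist for directed trees \cite{JSBP}, and under conditions that compare noise variances or entropies across nodes \cite{GDA,GA}.

The closest work is that of Rolland et al.\ \cite{Rolland}. They observed that, with nonlinear functions and independent Gaussian errors, $\partial_v^2\log q$ is constant exactly when $v$ has no children, and they remove such nodes one at a time. We owe to them the idea of examining this derivative. Their approach was extended to edge selection in \cite{DAS} and to latent variables in \cite{Ada}. Zhu, Locatello and Cevher \cite{ZLC} give sample bounds for a version based on neural networks, without a polynomial-time guarantee for the fit. Identity \eqref{key} lets us avoid removing nodes, so an undetected weak edge cannot invalidate other claims.

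Li, Shen and Pan \cite{LSP} study correlated Gaussian errors with functions that need not be additive. They prove identifiability under a sublinear growth condition and estimate by neural networks. Agrawal et al.\ \cite{DeCAM} treat additive models under pervasive confounding by optimizing a score over graphs. Rothenh\"ausler, Ernest and B\"uhlmann \cite{REB} characterize what is identifiable when some edges are linear, assuming faithfulness and independent errors. Ancestor regression \cite{SB} certifies ancestors in linear models, drawing its power from non-Gaussian errors; \eqref{key} plays a similar role here.

Our first stage combines score matching \cite{Hyv} with the Frank--Wolfe method \cite{FW,Jaggi}. Score matching was used for non-parametric undirected graphs in \cite{SKX}, under an incoherence condition. Bresler \cite{Bresler} showed that Ising models can be learned without such conditions; see also \cite{KM}, and \cite{SSW} for continuous variables. Those sample bounds grow at least exponentially with the weighted degree, which is unavoidable for Ising models \cite{SW}. Ours grow polynomially.

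\subsection{Notations and Definitions}

Let $D$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$. The parents, children and ancestors of $v$ are $\pa(v)$, $\ch(v)$ and $\an(v)$. No node is its own ancestor or descendant. An edge $v\to w$ is \textbf{covering} if there is no other directed path from $v$ to $w$. A longest directed path between two nodes consists of covering edges, so these edges generate the ancestral relation. The \textbf{Markov boundary} $\MB(v)$ is the smallest set $S\subseteq V\setminus\{v\}$ such that, given $X_S$, $X_v$ is independent of the remaining variables.

A \textbf{causal additive model} is a system
\begin{equation}\label{SEM}
X_v=\mu_v+\sum_{u\in\pa(v)}f_{uv}(X_u)+\varepsilon_v\quad(v\in V),\qquad \varepsilon\sim\mathcal N(0,\Theta^{-1}),
\end{equation}
where $\Theta$ is positive definite. Each $f_{uv}$ is non-constant, satisfies $f_{uv}(0)=0$, and has bounded derivatives of orders one to three. We put $f_{uv}=0$ if $u\notin\pa(v)$, and $\sigma_v^2=\mathrm{Var}(\varepsilon_v)$.

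\begin{defn}
An edge $u\to v$ is \textbf{$\delta$-curved} if $\E|f''_{uv}(X_u)|\ge\delta$. A node $v$ is \textbf{unconfounded} if $\Cov(\varepsilon_v,\varepsilon_u)=0$ for all $u\in\an(v)$.
\end{defn}

The data are $n$ independent copies of $X$, and $\En$ denotes the sample average. When a function depends on the data, $\E$ treats that function as fixed. We write $\|W\|_k=(\E|W|^k)^{1/k}$ and $\partial_v=\partial/\partial x_v$, taking right derivatives at kinks.

\section{Our algorithm DAG-CURV}\label{sec:alg}

Algorithm~\ref{alg:main} takes a target $y\in V$ and one integer $m\ge2$, which sets every resolution and threshold. Its local mode searches the estimated Markov boundary of $y$, and its global mode searches all variables. The selection rule $\Sel$ and the statistic $\hat\Gamma$ are defined in Sections~\ref{sec:I} and~\ref{sec:II}.

\begin{algorithm}[ht]
\caption{DAG-CURV}\label{alg:main}
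\begin{algorithmic}[1]
\Require $n$ samples of $X$, a target $y$, an integer $m$
\Ensure estimated ancestors $\hat A(y)$ and estimated parents $\hat P(y)$
\State \textbf{Candidates}: let $C=\Sel(y,V\setminus\{y\})$ in local mode, and $C=V\setminus\{y\}$ in global mode
\State \textbf{Certificates}: for $v\in C$ and $j\in(C\cup\{y\})\setminus\{v\}$, draw an arrow $v\Rightarrow j$ if $\hat\Gamma(v,j)>m^{-2}$
\State \textbf{Ancestors}: let $\hat A(y)$ be the set of $v\in C$ joined to $y$ by a directed path of arrows
\State \textbf{Parents}: let $\hat P(y)=\Sel(y,\hat A(y))$
\end{algorithmic}
\end{algorithm}

\subsection{Stage I of DAG-CURV: Fitting the score and finding the Markov boundary}\label{sec:I}

Let $r_w(x)=x_w-\mu_w-\sum_u f_{uw}(x_u)$, so that $r(X)=\varepsilon$. The map $r$ is a triangular bijection with Jacobian determinant one. Hence $X$ has density $q(x)\propto\exp(-r(x)^\top\Theta r(x)/2)$. Put $\xi=\Theta r$, and let $a_v(t)$ be the vector with entries $a_{vw}(t)=1\{w=v\}-f'_{vw}(t)$. Differentiation gives, for $j\ne v$,
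\begin{align}
s_v&:=\partial_v\log q=-a_v(x_v)^\top\xi,\label{score}\\
K_{vj}&:=\partial_js_v=-a_v(x_v)^\top\Theta\, a_j(x_j),\label{K}\\
H_v&:=\partial_vs_v=Z_v-\kappa_v(x_v),\label{H}
\end{align}
where
\[
Z_v=\sum_{c\in\ch(v)}f''_{vc}(x_v)\,\xi_c,\qquad \kappa_v(t)=a_v(t)^\top\Theta\, a_v(t).
\]
The score $s_v$ and the conditional density of $X_v$ given the other variables determine each other. Therefore $\MB(v)=\{j:K_{vj}\not\equiv0\}$; compare \cite{SBM}.

By \eqref{score}, $s_v$ is a sum of products of a function of $x_v$ and a function of one coordinate. We approximate the factors by ramps. For an integer $M\ge1$, let $\mathcal R_M$ consist of the constant $1$ and the $2M^2$ functions
\[
\rho_k(x)=\min\{1,\max\{0,Mx-k\}\},\qquad k\in\mathbb Z,\quad -M^2\le k<M^2 .
\]
Put $N=m^6$. For $S\subseteq V\setminus\{v\}$, define the dictionary
\[
\mathcal D(v,S)=\{\pm\rho(x_v)\tilde\rho(x_j):\ \rho,\tilde\rho\in\mathcal R_N,\ j\in S\cup\{v\}\}.
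\]
Algorithm~\ref{alg:fit} greedily minimizes the score matching loss $\En[g^2+2\partial_vg]$, bringing in at most one new variable at each step. We write $\hat s_v$ for its output when $S=V\setminus\{v\}$.

\begin{algorithm}[ht]
\caption{Greedy score fit}\label{alg:fit}
\begin{algorithmic}[1]
\Require $n$ samples of $X$, a node $v$, a set $S\subseteq V\setminus\{v\}$
\State $g_0=0$
\For{$k=0,\dots,N^8-1$}
\State choose $h\in\mathcal D(v,S)$ minimizing $\En[g_kh+\partial_vh]$
\State $g_{k+1}=(1-\gamma_k)g_k+\gamma_kN^3h$, where $\gamma_k=2/(k+2)$
\EndFor
\State \textbf{return} $\hat s_{v,S}=g_{N^8}$
\end{algorithmic}
\end{algorithm}

We use derivatives of the fit only after local averaging. For $t\in m^{-3}\mathbb Z\cap[-m,m]$, define the tent $\tau_t(x)=\max\{0,1-m^3|x-t|\}$. There are at most $3m^4$ tents. Their sum is at most one, it equals one on $[-m,m]$, and $\sum_t|\tau_t'|\le2m^3$. Define
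\[
\hat\Omega_{v,S}(j)=\sum_{t,t'}\big|\En[\tau_t(X_v)\tau_{t'}(X_j)\,\partial_j\hat s_{v,S}]\big|,\qquad
\Sel(v,S)=\{j\in S:\hat\Omega_{v,S}(j)>m^{-2}\}.
\]
Our estimate of the Markov boundary is $\widehat\MB(v)=\Sel(v,V\setminus\{v\})$.

\subsection{Stage II of DAG-CURV: Certifying ancestors and identifying parents}\label{sec:II}

The second stage uses three properties of $Z_v$, which are proved in Appendix~\ref{app:p}.
\begin{enumerate}[label=(p\arabic*)]
\item\label{p1} $Z_v=H_v-\E[H_v\mid X_v]$. In particular, $Z_v$ is determined by the law of $X$.
\item\label{p2} If $j$ is not a descendant of $v$, then $\E[Z_v\mid X_v,X_j]=0$.
\item\label{p3} For every node $w$, $\E[Z_v\varepsilon_w\mid X_v]=f''_{vw}(X_v)$.
\end{enumerate}
If $v\to w$ is covering, no parent of $w$ is a descendant of $v$. By \ref{p2}, we may then replace $\varepsilon_w$ by $X_w$ in \ref{p3}. Together with \ref{p1} and \ref{p2}, this gives \eqref{key}.

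Our statistic is a sample version of \eqref{key}, with ramps in place of $X_j$:
\[
\hat\Gamma(v,j)=\max_{\rho\in\mathcal R_m}\sum_t\big|\En[\tau_t(X_v)(\rho(X_j)-c_t)\,\partial_v\hat s_v]\big|,
\qquad c_t=\frac{\En[\tau_t(X_v)\rho(X_j)]}{\En[\tau_t(X_v)]},
\]
where $0/0=0$. The ramps let us handle a curved edge $v\to y$ that is not covering. Since $\varepsilon_y$ is an additive function of $X_y$ and its parents, \ref{p3} forces an arrow from $v$ either to $y$ or to a later parent of $y$. So the parents are certified by paths that never leave $\pa(y)\cup\{y\}$, and this makes the local mode possible. Step 4 then discards the ancestors that are not parents.

\paragraph{Running time.} Algorithm~\ref{alg:fit} makes $m^{48}$ passes over $O(m^{24}p)$ functions. Including the statistics computed from its output, it costs $O(m^{72}np)$ arithmetic operations. The output involves at most $m^{48}$ variables other than $v$, and $\hat\Omega$ vanishes for the rest. Thus $|C|\le m^{48}$ in local mode, which costs $O(m^{120}np)$. The global mode handles all targets together with $2p$ fits and one transitive closure, at a cost of $O(m^{72}np^2+p^3)$.

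\section{Theoretical Guarantees for DAG-CURV}\label{sec:theory}

Let $L_{uv}=\max_{1\le k\le3}\sup_x|f_{uv}^{(k)}(x)|$. We measure the size of a model by a number $L\ge1$ such that, for every $v$:
\begin{enumerate}[label=(A.\arabic*)]
\item\label{a1} $1+\sum_uL_{uv}\le L$ and $1+\sum_wL_{vw}\le L$;
\item\label{a2} $\|X_v\|_4\le L$;
\item\label{a3} $\sum_u|\Theta_{uv}|\le L$.
\end{enumerate}
Every model \eqref{SEM} satisfies these assumptions for some $L$. Suppose, for example, that the intercepts, the functions and the $L_{uv}$ are bounded by a constant, and that the eigenvalues of $\Theta$ lie between two positive constants. Then $L=O(p)$ for every DAG, however dense. If the errors are also independent and the degrees are at most $d$, then $L=O(d)$. Assumption~\ref{a3} also admits a confounder of all the variables: for $\Theta^{-1}=I+\mathbf 1\mathbf 1^\top$, the row sums in \ref{a3} are less than $2$.

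Fix $\delta\in(0,1]$ and an integer $m$, and define $\alpha_n$, such that
\begin{equation}\label{m}
m\ge100L^6/\delta^2,\qquad \alpha_n=1250\,m^{48}p^4\exp(-2n/m^{96}).
\end{equation}
For the smallest such $m$, a sample of size $\mathrm{poly}(L,1/\delta)\log(p/\alpha)$ gives $\alpha_n\le\alpha$. The conclusions of the next three theorems hold on the same event, for all nodes at once.

\begin{thm}\label{thm:MB}
Suppose that the model \eqref{SEM} satisfies \ref{a1}--\ref{a3} and that \eqref{m} holds. With probability at least $1-\alpha_n$, for every $v$,
\[
\{j:\E|K_{vj}|\ge\delta\}\subseteq\widehat\MB(v)\subseteq\MB(v).
\]
\end{thm}

The theorem makes no comparison between members and non-members of the Markov boundary. Appendix~\ref{app:ex} gives a model to which it applies although the $\delta$-Markov Gap fails. We turn to our main result.

\begin{thm}\label{thm:main}
Under the assumptions of Theorem~\ref{thm:MB}, the following hold with probability at least $1-\alpha_n$.
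\begin{enumerate}[label=(\alph*)]
\item In both modes, $\hat P(y)\subseteq\hat A(y)\subseteq\an(y)$ for every $y$.
\item If every covering edge is $\delta$-curved, then the global mode returns $\hat A(y)=\an(y)$ for every $y$.
\item In the setting of (b), let $y$ be unconfounded. Then $\hat P(y)\subseteq\pa(y)$, and $\hat P(y)$ contains each parent $u$ for which $u\to y$ is $\delta$-curved or $\E|f'_{uy}(X_u)|\ge\delta$.
\end{enumerate}
In particular, if the errors are independent and every edge is $\delta$-curved, the global mode recovers $D$ exactly.
\end{thm}

Part (a) involves no signal strength, so it can be applied with $\delta=1$. It bounds the probability of reporting any false ancestor uniformly over all models that satisfy \ref{a1}--\ref{a3}, including unfaithful and confounded ones. In the examples above, with $\delta$ fixed, the last statement requires $\mathrm{poly}(d)\log p$ samples for degree $d$, and $\mathrm{poly}(p)$ samples for an arbitrary DAG. The exponents do not depend on the degree.

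For a single target, only the edges into that target need to be curved.

\begin{thm}\label{thm:local}
Under the assumptions of Theorem~\ref{thm:MB}, let $y$ be unconfounded and let every edge into $y$ be $\delta$-curved. With probability at least $1-\alpha_n$, the global mode returns $\hat P(y)=\pa(y)$. So does the local mode, in time $O(m^{120}np)$, if one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\E|K_{yu}|\ge\delta$ for every $u\in\pa(y)$;
\item the errors are independent and no parent of $y$ has a common child with $y$.
\end{enumerate}
\end{thm}

Condition (i) says that the parents are detectable members of the Markov boundary. A method that searches only the Markov boundary needs a condition of this kind (Appendix~\ref{app:ex}). For independent errors, the tree-neighborhood property of \cite{ATB} implies (ii). Unlike that property, (ii) allows adjacent or dependent parents. The target may also have a single parent.

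\subsection{Beyond curved edges}

When some edges are linear, DAG-CURV may omit true ancestors. The next theorem shows that, in the limit, it omits only those that the law of $X$ does not determine. Let $\prec$ be the transitive closure of the set of pairs $(v,j)$ for which $\E[H_v\mid X_v,X_j]\ne\E[H_v\mid X_v]$ with positive probability.

\begin{thm}\label{thm:complete}
Let $\mathbb P$ be the law of $X$ in any model \eqref{SEM}. Then $v\prec j$ if and only if $v$ is an ancestor of $j$ in every model \eqref{SEM} with law $\mathbb P$. One of these models has exactly $\prec$ as its ancestral relation. If $\mathbb P$ is fixed, $m\to\infty$ and $m^{97}\le n$, then with probability tending to one the global mode returns $\hat A(y)=\{v:v\prec y\}$ for all $y$.
\end{thm}

\section{Limits to extensions of DAG-CURV}\label{sec:limits}

Under confounding we recover ancestors, but not necessarily parents. This cannot be avoided, even when all edges are curved. Let $X_1=\varepsilon_1$, $X_2=\sin X_1+\varepsilon_2$ and $X_3=\sin X_2+\varepsilon_3$, with independent standard normal errors. The same variables satisfy
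\[
X_3=\sin X_1+(\sin X_2-X_2)+(\varepsilon_2+\varepsilon_3),
\]
which gives a model \eqref{SEM} in which node $3$ has two parents.

Additivity is what keeps the exponent of $p$ independent of the degree. We show this for statistical query algorithms. Such an algorithm sees the law only by asking for expectations of $[-1,1]$-valued functions, and each answer may have an arbitrary error of size at most $\eta$. The argument adapts the classical one for parities \cite{Blum}. Let $\Phi$ be the standard normal distribution function.

\begin{prop}\label{prop:SQ}
Let $X_1,\dots,X_{p-1},\varepsilon$ be independent standard normal variables, and let
\[
X_p=\sin\Big(2\pi\sum_{j\in S}\Phi(X_j)\Big)+\varepsilon,
\]
where $S\subseteq\{1,\dots,p-1\}$ has size $d\ge2$. A deterministic statistical query algorithm that always finds $S$ makes at least $e^{-4}\eta^2\big(\binom{p-1}{d}-1\big)$ queries in the worst case.
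\end{prop}

Here the errors are independent and Gaussian, and the partial derivatives of orders one to three are bounded by an absolute constant. The mean absolute curvature in each parent is a positive constant that does not depend on $d$. Only additivity fails, and in just one equation.

\section{Discussion}\label{sec:disc}

We have shown that, in additive models with Gaussian errors, ancestral relations generated by curved edges can be learned with polynomial resources, even when the errors are correlated, and with uniform protection against false claims. Three problems remain. The first is to find sharp rates. We chose the tuning constants to keep the proofs short; they are far too conservative for practice, and we make no empirical claims. The second concerns non-Gaussian errors, for which the score is in general no longer a sum of bivariate functions and \ref{p2} can fail. The third is whether a parent that lies outside the Markov boundary can be found in time linear in $p$.

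\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of \ref{p1}--\ref{p3}}\label{app:p}
\begin{proof}
Evaluated at $X$, $\xi=\Theta\varepsilon$. So $\xi_c\sim\mathcal N(0,\Theta_{cc})$ and $\Cov(\xi_c,\varepsilon_w)=1\{c=w\}$. By joint normality, $\xi_c$ is independent of $\varepsilon_{-c}=(\varepsilon_w)_{w\ne c}$.

Each $X_j$ is a function of the errors of $j$ and its ancestors. Let $c\in\ch(v)$. Then $X_v$ is a function of $\varepsilon_{-c}$, and so is $X_j$ whenever $j$ is not a descendant of $v$. Hence $\E[f''_{vc}(X_v)\xi_c\mid X_v,X_j]=0$. Summing over $c$ proves \ref{p2}. Taking $j=v$ and using \eqref{H} proves \ref{p1}.

For $w\ne c$ we have $\E[\xi_c\varepsilon_w\mid\varepsilon_{-c}]=0$. Since $\varepsilon_c-\xi_c/\Theta_{cc}$ is a function of $\varepsilon_{-c}$, we also have $\E[\xi_c\varepsilon_c\mid\varepsilon_{-c}]=\E\xi_c^2/\Theta_{cc}=1$. Multiplying by $f''_{vc}(X_v)$, conditioning on $X_v$ and summing over $c$ proves \ref{p3}.
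\end{proof}

\subsection{Preliminary bounds}

Until the end of Section~\ref{app:local} we assume \ref{a1}--\ref{a3} and \eqref{m}. We have $\sum_w\sup|a_{vw}|\le L$, $\sum_w\sup|a'_{vw}|\le L$, $|\Theta_{uw}|\le L$, $\|\xi_w\|_2\le L$ and $\|\xi_w\|_4\le2L$. Thus \eqref{score}--\eqref{H} give
\begin{equation}\label{bounds}
\|s_v\|_2,\ \|Z_v\|_2\le L^2,\qquad |K_{vj}|,\ |\partial_vK_{vj}|,\ |\partial_jK_{vj}|,\ |\kappa_v|\le L^3,\qquad|\kappa_v'|\le2L^3 .
\end{equation}
Since $\|\mu_v+\varepsilon_v\|_2\le\|X_v\|_2+\sum_uL_{uv}\|X_u\|_2\le L^2$ and $\sigma_v^2\ge\mathrm{Var}(\varepsilon_v\mid\varepsilon_{-v})=1/\Theta_{vv}$,
\begin{equation}\label{sigma}
|\mu_v|\le L^2,\qquad L^{-1}\le\sigma_v^2\le L^4 .
\end{equation}
By Markov's inequality, $\mathbb P(|X_v|>m)\le L^4m^{-4}$.

We use two elementary facts. First, let $F$ be locally Lipschitz, with $F$, $\partial_kF$ and $Fs_k$ integrable under $q$. Then $Fq$ and its derivative are integrable on almost every line parallel to the $k$th axis, so the derivative integrates to zero. That is,
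\begin{equation}\label{ibp}
\E[\partial_kF]=-\E[Fs_k].
\end{equation}
Second, if $G\ge0$ and the values of $W$ on $\{G>0\}$ lie in an interval of length $\omega$, then
\begin{equation}\label{osc}
|\E[GW]|\ge\E[G|W|]-\omega\,\E G .
\end{equation}
Indeed, on that set either $W$ has constant sign or $|W|\le\omega$.

We now define the good event. Let $\mathcal Q$ consist of $\mathcal R_N$, $\mathcal R_m$, the tents, and the functions $\rho'/N$ for non-constant $\rho\in\mathcal R_N$. These take values in $[0,1]$, and $|\mathcal Q|\le5N^2$. Let $\mathcal F$ be the set of products of four factors $b(x_j)$, with $b\in\mathcal Q$ and $j\in V$, repetitions allowed. It contains all shorter products because $1\in\mathcal Q$. Let
\[
\mathcal E=\{|\En F-\E F|\le N^{-8}\text{ for all }F\in\mathcal F\}.
\]
By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2(5N^2p)^4\exp(-2nN^{-16})=\alpha_n$. The lemmas below are deterministic on $\mathcal E$, so they also apply to sets and functions chosen from the data. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

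\subsection{Proof of Theorem~\ref{thm:MB}}

We treat steps 1 and 4 of the algorithm together. Call $(v,S)$ \emph{regular with score $s$} in either of two cases:
\begin{enumerate}[label=(r\arabic*)]
\item\label{r1} $S=V\setminus\{v\}$ and $s=s_v$;
\item\label{r2} $v$ is unconfounded, $\pa(v)\subseteq S\subseteq\an(v)$, and $s=-r_v/\sigma_v^2$.
\end{enumerate}
Let $\mathcal G$ be the set of linear combinations of $\mathcal D(v,S)$ of weight at most $N^3$. It is the convex hull of $N^3\mathcal D(v,S)$. In both cases, $\E[\partial_vg]=-\E[gs]$ for $g\in\mathcal G$. In case \ref{r1} this is \eqref{ibp}. In case \ref{r2}, $\varepsilon_v$ is independent of $X_S$ and $X_v-\varepsilon_v$ is a function of $X_S$, so it is Gaussian integration by parts given $X_S$. Consequently,
\begin{equation}\label{loss}
\ell(g):=\E[g^2+2\partial_vg]=\|g-s\|_2^2-\|s\|_2^2\qquad(g\in\mathcal G).
\end{equation}

\begin{lmm}\label{lem:approx}
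If $(v,S)$ is regular with score $s$, some $\tilde s\in\mathcal G$ satisfies $\|\tilde s-s\|_2\le10L^5/N$.
\end{lmm}
\begin{proof}
For a $\lambda$-Lipschitz function $b$, let
\[
I_Mb=b(-M)+\sum_{k=-M^2}^{M^2-1}\Big(b\big(\tfrac{k+1}M\big)-b\big(\tfrac kM\big)\Big)\rho_k,\qquad\rho_k\in\mathcal R_M .
\]
This interpolates $b$ linearly on $[-M,M]$ and is constant on either side. Its non-constant terms have weight at most $2\lambda M$. Considering $|x|\le M$ and $|x|>M$ separately gives $|b-I_Mb|(x)\le\lambda(1+x^2)/M$. If also $|b|\le\lambda$, then $|I_Mb|\le\lambda$, the total weight is at most $3\lambda M$, and $|b-I_Mb|(x)\le2\lambda(1+|x|)/M$.

The function $r_w+\mu_w$ is a sum of univariate functions of $x_u$, $u\in\pa(w)\cup\{w\}$. They vanish at zero, and their Lipschitz constants sum to at most $L$. Apply $I_M$ to each and subtract $\mu_w$, and call the result $r_w^M$. Its non-constant terms have weight at most $2LM$, its total weight is at most $L^2+3LM\le4L^2M$, and
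\begin{equation}\label{res}
\|r_w-r_w^M\|_2\le L(1+L^2)/M\le2L^3/M .
\end{equation}

In case \ref{r2}, take $\tilde s=-r_v^N/\sigma_v^2$. By \eqref{sigma}, its weight is at most $4L^3N\le N^3$ and its error is at most $2L^4/N$.

In case \ref{r1}, put $\tilde\xi=\Theta r^N$ and $\tilde s=-\sum_w(I_Na_{vw})(x_v)\,\tilde\xi_w$. Let $\lambda_v=1$ and $\lambda_w=L_{vw}$ for $w\ne v$. Then $a_{vw}$ is $\lambda_w$-Lipschitz and bounded by $\lambda_w$, and $\sum_w\lambda_w\le L$. So $\tilde s$ has weight at most $3LN\cdot L\cdot4L^2N=12L^4N^2\le N^3$. Finally,
\[
\|\tilde s-s\|_2\le\sum_w\lambda_w\Big(\frac2N\big\|1+|X_v|\big\|_4\|\xi_w\|_4+\|\xi_w-\tilde\xi_w\|_2\Big)
\le\frac{L(8L^2+2L^4)}N\le\frac{10L^5}N.\qedhere
\]
\end{proof}

\begin{lmm}\label{lem:fit}
On $\mathcal E$, if $(v,S)$ is regular with score $s$, then $\|\hat s_{v,S}-s\|_2\le11L^5/N$.
\end{lmm}
\begin{proof}
Let $\ell_n(g)=\En[g^2+2\partial_vg]$. For $g\in\mathcal G$, the functions $g^2$ and $\partial_kg$ are combinations of $\mathcal F$ of weights at most $N^6$ and $2N^4$. Hence $|\ell_n(g)-\ell(g)|\le N^{-2}+4N^{-4}\le2N^{-2}$.

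We recall the standard analysis of the Frank--Wolfe method. All iterates lie in $\mathcal G$. Put $\Delta_k=\ell_n(g_k)-\min_{\mathcal G}\ell_n$, and let $\bar h=N^3h$ for the choice $h$ made at step $k$. Then
\[
\ell_n(g_{k+1})=\ell_n(g_k)+2\gamma_k\En[g_k(\bar h-g_k)+\partial_v(\bar h-g_k)]+\gamma_k^2\En(\bar h-g_k)^2 .
\]
The function $\bar h$ minimizes the middle term over $\mathcal G$, so by convexity that term is at most $-\gamma_k\Delta_k$. Thus $\Delta_{k+1}\le(1-\gamma_k)\Delta_k+4N^6\gamma_k^2$, and induction gives $\Delta_k\le16N^6/(k+2)$ for $k\ge1$. The final gap is at most $16N^{-2}$. By \eqref{loss} and Lemma~\ref{lem:approx},
\[
\|\hat s_{v,S}-s\|_2^2\le(100L^{10}+16+4)N^{-2}\le121L^{10}N^{-2}.\qedhere
\]
\end{proof}

The next lemma takes the place of an incoherence or Markov gap condition.

\begin{lmm}\label{lem:deriv}
Let $(v,S)$ be regular with score $s$, let $j\ne v$, and let $k\in\{v,j\}$. Let $\psi$ be a combination, of weight at most $9m^8$, of products $b(x_v)\tilde b(x_j)$ whose factors are tents or members of $\mathcal R_m$. Suppose that $|\psi|\le1$ and $|\partial_k\psi|\le2m^3$. Then, on $\mathcal E$,
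\[
\big|\En[\psi\,\partial_k\hat s_{v,S}]-\E[\psi\,\partial_ks]\big|\le34L^5m^{-3}.
\]
\end{lmm}
\begin{proof}
Write $\hat s=\hat s_{v,S}$. The function $\psi\,\partial_k\hat s$ is a combination of $\mathcal F$ of weight at most $18m^8N^4$. Replacing $\En$ by $\E$ therefore costs at most $18m^{-16}\le m^{-3}$. Next apply \eqref{ibp} to $F=\psi(\hat s-s)$, which is allowed because $F$, $\partial_kF$ and $s_k$ are square integrable. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:fit} and \eqref{bounds},
\[
|\E[\psi\,\partial_k(\hat s-s)]|=|\E[(\hat s-s)(\partial_k\psi+\psi s_k)]|\le11L^5m^{-6}(2m^3+L^2)\le33L^5m^{-3}.\qedhere
\]
\end{proof}

\begin{lmm}\label{lem:sel}
On $\mathcal E$, if $(v,S)$ is regular with score $s$, then
\[
\{j\in S:\E|\partial_js|\ge2m^{-2}\}\subseteq\Sel(v,S)\subseteq\{j\in S:\partial_js\not\equiv0\}.
\]
\end{lmm}
\begin{proof}
Fix $j\in S$ and let $K=\partial_js$. This is $K_{vj}$ in case \ref{r1} and $f'_{jv}(x_j)/\sigma_v^2$ in case \ref{r2}. In both cases it is a function of $(x_v,x_j)$ that is bounded by $L^3$ and is $L^3$-Lipschitz in each argument. Put $\Omega=\sum_{t,t'}|\E[\tau_t(X_v)\tau_{t'}(X_j)K]|$.

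A sum of absolute values is a maximum over choices of signs. Lemma~\ref{lem:deriv}, applied to every $\psi=\sum_{t,t'}\pm\tau_t(x_v)\tau_{t'}(x_j)$, therefore gives $|\hat\Omega_{v,S}(j)-\Omega|\le34L^5m^{-3}$. Clearly $\Omega\le\E|K|$. By \eqref{osc},
\[
\Omega\ge\E|K|-L^3\,\mathbb P\big(\max\{|X_v|,|X_j|\}>m\big)-4L^3m^{-3}\ge\E|K|-6L^5m^{-3}.
\]
Thus $\big|\hat\Omega_{v,S}(j)-\E|K|\big|\le40L^5m^{-3}<m^{-2}$, which gives both inclusions.
\end{proof}

Theorem~\ref{thm:MB} is case \ref{r1} of Lemma~\ref{lem:sel}, since $\delta\ge2m^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lmm}\label{lem:arrow}
On $\mathcal E$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $j\ne v$ and $\hat\Gamma(v,j)>m^{-2}$, then $j$ is a descendant of $v$.
\item If $v\to w$ is $\delta$-curved, then $\hat\Gamma(v,j)>m^{-2}$ for some descendant $j$ of $v$ in $\pa(w)\cup\{w\}$.
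\end{enumerate}
\end{lmm}
\begin{proof}
Fix $v$. For square integrable $W$, define the seminorm
\[
[W]=\sum_t|\E[\tau_t(X_v)Z_vW]|,
\]
and put $\Gamma(v,j)=\max_{\rho\in\mathcal R_m}[\rho(X_j)]$. By \eqref{bounds}, $[W]\le L^2\|W\|_2$. By \ref{p2}, constants have seminorm zero, and $\Gamma(v,j)=0$ unless $j$ is a descendant of $v$. We claim that
\begin{equation}\label{gamma}
|\hat\Gamma(v,j)-\Gamma(v,j)|\le37L^5m^{-3}<m^{-2}\qquad(j\ne v).
\end{equation}

Fix $\rho\in\mathcal R_m$, and abbreviate $\tau_t=\tau_t(X_v)$ and $\rho=\rho(X_j)$. Since $c_t\in[0,1]$, Lemma~\ref{lem:deriv} applies with $k=v$ to every $\psi=\sum_t\pm\tau_t\cdot(\rho-c_t)$. So the sum in the definition of $\hat\Gamma$ is within $34L^5m^{-3}$ of $\sum_t|\E[\tau_t\cdot(\rho-c_t)H_v]|$. By \eqref{H} and $\E[\tau_tZ_v]=0$,
\[
\E[\tau_t\cdot(\rho-c_t)H_v]=\E[\tau_tZ_v\rho]-\E[\tau_t\cdot(\rho-c_t)\kappa_v(X_v)].
\]
The definition of $c_t$ gives $\En[\tau_t\cdot(\rho-c_t)]=0$, so $|\E[\tau_t\cdot(\rho-c_t)]|\le2N^{-8}$ on $\mathcal E$. Also, $|\kappa_v(X_v)-\kappa_v(t)|\le2L^3m^{-3}$ wherever $\tau_t>0$. The last term in the display is therefore at most $2L^3N^{-8}+2L^3m^{-3}\E\tau_t$ in absolute value. These bounds sum over $t$ to at most $3L^3m^{-3}$. This proves \eqref{gamma}, and (a) follows.

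For (b), property \ref{p3} and \eqref{osc} give
\[
[\varepsilon_w]=\sum_t|\E[\tau_t f''_{vw}(X_v)]|\ge\delta-L\,\mathbb P(|X_v|>m)-2Lm^{-3}\ge\delta-3L^5/m .
\]
By \eqref{res} with $M=m$, $[\varepsilon_w-r_w^m(X)]\le2L^5/m$. Hence $[r_w^m(X)]\ge\delta-5L^5/m\ge\delta/2$. Up to a constant, $r_w^m$ is a combination of weight at most $2Lm$ of functions $\rho(x_j)$, with $\rho\in\mathcal R_m$ and $j\in\pa(w)\cup\{w\}$. For one such $j$, then,
\[
\Gamma(v,j)\ge\frac{\delta}{4Lm}\ge2m^{-2}.
\]
This $j$ is a descendant of $v$ because $\Gamma(v,j)>0$. Now \eqref{gamma} completes the proof.
\end{proof}

\begin{lmm}\label{lem:slope}
If $u\to v$ is $\delta$-curved or $\E|f'_{uv}(X_u)|\ge\delta$, then $\E|f'_{uv}(X_u)|/\sigma_v^2\ge2m^{-2}$.
\end{lmm}
\begin{proof}
Write $f=f_{uv}$, with all derivatives evaluated at $X_u$. If the edge is $\delta$-curved, \eqref{ibp} with $F=f'f''$ gives
\[
\delta^2\le\E(f'')^2=-\E[f'(f'''+f''s_u)]\le2L^3\|f'\|_2\le2L^3\big(L\,\E|f'|\big)^{1/2}.
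\]
So under either hypothesis, $\E|f'|\ge\delta^4/(4L^7)$. By \eqref{sigma} and \eqref{m}, $\E|f'|/\sigma_v^2\ge\delta^4/(4L^{11})\ge2m^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\mathcal E$. By Lemma~\ref{lem:arrow}(a), every arrow leads from a node to one of its descendants. This gives (a).

If $v\to w$ is covering, the only descendant of $v$ in $\pa(w)\cup\{w\}$ is $w$. By Lemma~\ref{lem:arrow}(b), the global mode thus draws every $\delta$-curved covering edge as an arrow. Covering edges generate the ancestral relation, so (b) follows.

In (c), the pair $(y,\hat A(y))=(y,\an(y))$ is regular of type \ref{r2}, with $\partial_us=f'_{uy}/\sigma_y^2$. Lemmas~\ref{lem:sel} and~\ref{lem:slope} give the two inclusions. Finally, with independent errors every node is unconfounded, which gives the last statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
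\begin{proof}
Work on $\mathcal E$. We first check that $\pa(y)\subseteq C$. This is trivial in global mode, and under (i) it follows from Theorem~\ref{thm:MB}. Under (ii), $\Theta$ is diagonal, and for $u\in\pa(y)$ the vectors $a_y$ and $a_u$ can both be nonzero only in coordinate $y$. Then \eqref{K} gives $K_{yu}=f'_{uy}(x_u)/\sigma_y^2$, and $u\in C$ by Lemmas~\ref{lem:slope} and~\ref{lem:sel}.

By Lemma~\ref{lem:arrow}(b), each $v\in\pa(y)$ has an arrow to one of its descendants in $\pa(y)\cup\{y\}\subseteq C\cup\{y\}$. Since $D$ is acyclic, following such arrows leads to $y$. Together with Theorem~\ref{thm:main}(a), this gives $\pa(y)\subseteq\hat A(y)\subseteq\an(y)$. So $(y,\hat A(y))$ is regular of type \ref{r2}, and Lemmas~\ref{lem:sel} and~\ref{lem:slope} give $\hat P(y)=\pa(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}
\begin{proof}
The relation $\prec$ depends only on $\mathbb P$. By \ref{p1} and \ref{p2}, it is contained in the ancestral relation of every model with law $\mathbb P$.

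We construct one such model that has no linear edge. Start from any model with law $\mathbb P$ and fix a topological order. If $f_{vc}(x)=\beta x$ with $\beta\ne0$, substitute the equation of $v$ into that of $c$:
\[
X_c=(\mu_c+\beta\mu_v)+\sum_{u\ne v}(f_{uc}+\beta f_{uv})(X_u)+(\varepsilon_c+\beta\varepsilon_v).
\]
The new errors are an invertible linear image of the old ones. Taking as edges the pairs with a nonzero function, we obtain a model \eqref{SEM} with the same law and the same order. The edge $v\to c$ has disappeared, and the only other functions that change are those into $c$ from nodes before $v$. Scanning the predecessors of $c$ from last to first therefore removes all linear edges into $c$. Do this for every $c$.

In the resulting model, $f''_{uv}$ is continuous and not identically zero on each edge. Since $X_u$ has a positive density, all edges are $\delta$-curved for some $\delta>0$. By \eqref{key}, each covering edge belongs to $\prec$. Hence the ancestral relation of this model is exactly $\prec$, which proves the first two assertions.

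This model satisfies \ref{a1}--\ref{a3} for some $L$, so \eqref{m} holds for large $m$. Also $\alpha_n\le1250m^{48}p^4e^{-2m}\to0$. Theorem~\ref{thm:main}(b), applied to this model, gives the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:SQ}}
\begin{proof}
Let $\mathbb P_S$ be the law of $X$. Each $\Phi(X_j)$ is uniform on $[0,1]$. So for any $j\in S$, the sum $\sum_{i\in S}\Phi(X_i)$ is uniform modulo one, given the inputs other than $X_j$. In particular, the law $\nu$ of $X_p$ does not depend on $S$. Let $\mathbb P_0$ be the product of the law of the inputs and $\nu$, and put $R_S=d\mathbb P_S/d\mathbb P_0-1$.

The function $R_S$ depends only on $(x_S,x_p)$, and its average over any single $x_j$ with $j\in S$ is zero. For $S\ne S'$, choosing $j\in S\setminus S'$ shows that $R_S$ and $R_{S'}$ are orthogonal in $L^2(\mathbb P_0)$. Next, $\nu$ is a mixture of laws $\mathcal N(b,1)$ with $|b|\le1$. The $\chi^2$ divergence is convex in its second argument, and it equals $e^{(a-b)^2}-1$ between $\mathcal N(a,1)$ and $\mathcal N(b,1)$. Hence $\E_0R_S^2\le e^4$. By Bessel's inequality, every query $\phi$ satisfies
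\[
\sum_S(\E_S\phi-\E_0\phi)^2=\sum_S(\E_0[\phi R_S])^2\le e^4 .
\]
Answer each query with $\E_0\phi$. This answer is invalid for at most $e^4/\eta^2$ sets $S$. After fewer than $e^{-4}\eta^2\big(\binom{p-1}d-1\big)$ queries, at least two sets are consistent with all the answers, and the algorithm cannot be correct for both.
\end{proof}

\section{Violations of the $\delta$-Markov Gap and of faithfulness}\label{app:ex}

In both examples the errors are independent and standard normal.

Let $X_1=\varepsilon_1$, let $X_j=X_1+\varepsilon_j$ for $j=2,3,4$, and let $X_5=X_2+X_3+X_4+\varepsilon_5$. Then $\MB(5)=\{2,3,4\}$. The squared correlation of $X_5$ with $X_1$ is $9/13$, whereas with each parent it is $8/13$. For Gaussian pairs, the criterion used by FOCI increases strictly with the squared correlation. Its first choice in the population is therefore $X_1$, and the $\delta$-Markov Gap fails for every $\delta>0$. Since $K_{5j}=1$ for $j=2,3,4$, Theorem~\ref{thm:MB} still gives exact recovery of $\MB(5)$.

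Now let $X_1=\varepsilon_1$, $X_2=2\sin X_1+\varepsilon_2$, and
\[
X_3=\sin X_1+(X_2+\sin X_2)+\varepsilon_3,\qquad X_4=\sin X_1+(X_2-\sin X_2)+\varepsilon_4 .
\]
By \eqref{K},
\[
K_{21}=2\cos x_1-(1+\cos x_2)\cos x_1-(1-\cos x_2)\cos x_1=0 .
\]
So $X_1$ and $X_2$ are independent given $(X_3,X_4)$, although $1\to2$ is an edge. The law is unfaithful, and the only parent of node $2$ lies outside $\MB(2)$. Every edge is curved, however, so by Theorem~\ref{thm:main} the global mode recovers the whole graph.

\end{document}
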